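\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\pp}{\mathfrak p}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{span}

\title{\Large Which cones of nonnegative forms have nice lifts?\\ Nonclosed images and weighted squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed convex cone is \emph{nice} if every linear functional that is nonnegative on a face extends to one that is nonnegative on the whole cone. Over such cones, pathological conic systems are characterized by a single excluded direction. The semidefinite cone is nice, but cones of nonnegative polynomials in general are not. We determine when auxiliary variables can repair this.

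The cone of nonnegative forms of degree $2d$ in $n$ variables has a lift to a finite dimensional nice cone if and only if $n\le 3$, or $2d=2$, or $(n,2d)=(4,4)$. In these cases the lifting cone can be chosen semialgebraic and projectionally exposed. The list is strictly longer than Hilbert's, which governs semidefinite lifts. We also show that the cones of matrix polynomials that are positive semidefinite on a semialgebraic set $Y$ have nice lifts in all degrees exactly when $\dim Y\le 2$.

Our construction exploits the nonclosedness of linear images: every semialgebraic convex cone with the above extension property, closed or not, is the projection of a closed nice cone with one more coordinate.
\end{abstract}

\section{Introduction. Main results}

Let $K$ be a closed convex cone in a Euclidean space, and consider a feasible system
\begin{equation}\label{P}\tag{$P$}
\A x\le_K b,
\end{equation}
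which means $b-\A x\in K$. The system is \emph{badly behaved} if some objective function has a finite supremum over it, and the conic dual has no solution of that value.

Pataki \cite{Pat17,Pat19} showed that all badly behaved semidefinite systems have the same cause. Let $z$ be a \emph{maximum slack}, i.e., a point in the relative interior of the set of slacks $b-\A x\in K$. Then \eqref{P} is badly behaved if and only if the span of $b$ and the range of $\A$ contains an \emph{excluded direction}: a limit of feasible directions of $K$ at $z$ that is not itself feasible. The reason is the following property of the semidefinite cone.

\begin{Definition}
A convex cone $C$, closed or not, has the \emph{extension property} if for every face $F$ of $C$, every linear functional that is nonnegative on $F$ agrees on $F$ with one that is nonnegative on $C$. A closed convex cone with this property is \emph{nice}.
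\end{Definition}

For closed $C$ this is equivalent to the usual requirement that $C^*+F^\perp$ be closed for all faces $F$. The excluded direction theorem holds over every nice cone \cite[Theorem 1]{Pat17}. Nice cones also admit an exact criterion for the closedness of linear images of the dual cone \cite{Pat07}, and extended duals of Ramana's type \cite{Pat13}. Without niceness the theorem fails, already for polynomials in one variable.

\begin{Example}\label{ex1}
Let $K$ be the cone of nonnegative polynomials in $t$ of degree at most four. The problem
\[
\sup\ x_1\quad \text{s.t.}\quad x_1t^2+x_2t^3+x_3t^4\le_K 0
\]
has value $0$. Its dual asks for $\lambda\in K^*$ with $\lambda(t^2)=1$ and $\lambda(t^3)=\lambda(t^4)=0$. There is none, since $\lambda((t^2-\epsilon)^2)$ would be negative for small $\epsilon>0$. Yet every polynomial on the left hand side is a feasible direction at the maximum slack $t^2+t^4$. So the system is badly behaved, and no excluded direction explains why.
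\end{Example}

Example \ref{ex1} has a familiar remedy. We write the slack as a sum of squares and add its Gram matrix to the variables. The new system is semidefinite, so the theory applies to it.

\begin{Definition}
A set $S\subseteq\RR^m$ has a \emph{lift} to a convex cone $K$ in a finite dimensional space if
\[
S=\{\,x\mid \A x+\mathcal B z=b \text{ for some } z\in K\,\}
\]
for some linear maps $\A,\mathcal B$ and vector $b$. The lift is \emph{nice} if $K$ is.
\end{Definition}

Up to free variables this is the notion of \cite{GPT}. If $S$ has a lift to $K$, then so do its affine sections and preimages.

Let $P_{n,2d}$ be the cone of nonnegative forms of degree $2d$ in $n$ variables. Scheiderer \cite{Sch18b} proved that it has a semidefinite lift only in Hilbert's cases: $n\le2$, or $2d=2$, or $(n,2d)=(3,4)$. Can some other nice cone take over in the remaining cases? Our first result gives the complete answer. Recall that $K$ is \emph{projectionally exposed} \cite{BW} if each face is the image of $K$ under an idempotent linear map. Composing a functional with that map extends it, so such closed cones are nice.

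\begin{Theorem}\label{th-forms}
For $n,d\ge1$ the following are equivalent.
\begin{enumerate}
\item $P_{n,2d}$ has a nice lift.
\item $P_{n,2d}$ has a lift to a closed, semialgebraic, projectionally exposed cone.
\item $n\le3$, or $2d=2$, or $(n,2d)=(4,4)$.
\end{enumerate}
\end{Theorem}

Thus ternary forms of every degree, and quaternary quartics, join Hilbert's list. In the first statement the lifting cone is arbitrary: it need not be semialgebraic.

The second result concerns semi-infinite semidefinite systems
\begin{equation}\label{robust}
\sum_{i=1}^m x_iA_i(y)\preceq B(y)\quad\text{for all } y\in Y,
\end{equation}
whose data are polynomial in $y$. Let $\PP_{r,k}(Y)$ be the cone of symmetric $r\times r$ matrix polynomials of degree at most $k$ that are positive semidefinite (psd) on $Y$.

\begin{Theorem}\label{th-dim}
Let $Y\subseteq\RR^n$ be a nonempty semialgebraic set.
\begin{enumerate}
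\item If $\dim Y\le2$, then every $\PP_{r,k}(Y)$, and hence the feasible set of every system \eqref{robust}, has a lift to a closed, semialgebraic, projectionally exposed cone.
\item If $\dim Y\ge3$, then $\PP_{r,k}(Y)$ has no nice lift for any $r\ge1$ and $k\ge6$.
\end{enumerate}
\end{Theorem}

For comparison, the cones $\PP_{1,k}(Y)$ all have semidefinite lifts exactly when $\dim Y\le1$ \cite{Sch18a,Sch18b}.

\begin{Example}
A linear map from $2\times2$ to $r\times r$ Hermitian matrices is positive when it sends the rank one projections to psd matrices. These projections form a two dimensional sphere. After we write Hermitian matrices as real symmetric ones, Theorem \ref{th-dim} gives a nice lift of the cone of such maps for every $r$. For $r\ge4$ this cone has no semidefinite lift, by Fawzi's theorem \cite{Faw} on its dual.
\end{Example}

Where do the new cones come from? The linear image of a closed cone may lose part of its boundary. For instance, projecting the $2\times 2$ psd matrices to their first row gives an open halfplane together with the origin. In \cite{Pat19} such losses are the source of bad behavior. We use them to discard the faces on which the extension property fails. The next theorem says that closedness can then be restored.

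\begin{Theorem}\label{th-close}
Let $C\subseteq\RR^m$ be a semialgebraic convex cone with the extension property. Then $C$ is the coordinate projection of a closed, semialgebraic, nice cone $K\subseteq\RR^{m+1}$.

Consequently, a set has a lift to a semialgebraic nice cone if and only if it has a lift to a semialgebraic convex cone with the extension property, closed or not.
\end{Theorem}

We supply suitable nonclosed cones by a certificate that reduces nonnegativity to strict positivity.

\begin{Definition}
A symmetric matrix polynomial $M$ is a \emph{weighted square} on $Y$, of degree at most $k$, if
\[
M=G^THG\quad\text{on } Y,
\]
where $G$ and $H$ are matrix polynomials of degree at most $k$, and $H$ is symmetric and positive definite at every point of $Y$.
\end{Definition}

\begin{Theorem}\label{th-weighted}
\begin{enumerate}
\item Let $X$ be a smooth affine variety over $\RR$ of dimension at most two. For all $r,k$ there is $k'$ such that every element of $\PP_{r,k}(X(\RR))$ is a weighted square on $X(\RR)$ of degree at most $k'$.
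\item There is $k'$ such that every element of $P_{4,4}$ is a weighted square on the unit sphere of degree at most $k'$.
\end{enumerate}
\end{Theorem}

The uniform bound is essential. Nonnegative polynomials on a smooth affine surface with a compact set of real points are sums of squares \cite{Sch06}, but the degrees of the squares cannot be bounded \cite{Sch05}.

We next describe related work. Projectionally exposed cones are amenable, and amenable cones are nice \cite{Lou}, so Theorems \ref{th-forms} and \ref{th-dim} also settle the existence of amenable lifts. Hyperbolicity cones are amenable \cite{LRS24}, and a recent preprint \cite{OAI} shows that some of them have no semidefinite lift. Saunderson \cite{Sau} ruled out lifts of polynomial cones to products of cones with short chains of faces. Our negative results put no bound on such chains.

Several ideas in the proofs have precedents. Netzer \cite{Net} used nonclosed projections to remove faces from spectrahedra. Louren\c{c}o, Roshchina and Saunderson \cite{LRS25} rounded a convex body while keeping one face; the proof of Theorem \ref{th-close} rounds while keeping infinitely many. The first part of Theorem \ref{th-weighted} adapts the purity argument for quadratic forms in dimension two \cite{CTS}, and the second follows Scheiderer's passage from local to global sums of squares. The idea of expanding a section of a lift at a generic point is from \cite{Sch18b}. There the section is semialgebraic, hence generically smooth. Ours is only Borel, so we need a regularity lemma, in the spirit of the theory of functional equations \cite{Jar}.

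Section \ref{sec-close} proves Theorem \ref{th-close}. Section \ref{sec-poly} proves the other three theorems, and Section \ref{sec-disc} discusses what remains open.

\subsection{Notation and preliminaries}

Convex cones contain the origin, faces are nonempty, $C^*$ is the dual cone, and $\ri$ is the relative interior. Every point of a convex set lies in the relative interior of a unique face. If $F$ is a face of a convex cone $C$, then $F=C\cap\lin F$. For convex analysis we refer to \cite{Roc}, and for real algebraic geometry to \cite{BCR}.

We get uniform bounds from the compactness theorem of first order logic, in the following form.

\medskip\noindent\textbf{Uniformity principle.} \emph{Let $\phi,\psi_1,\psi_2,\dots$ be formulas in the language of ordered fields, with real parameters and the same free variables. Suppose that in every real closed field $R\supseteq\RR$ each tuple that satisfies $\phi$ satisfies some $\psi_j$. Then there is $j_0$ such that each real tuple that satisfies $\phi$ satisfies some $\psi_j$ with $j\le j_0$.}
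\medskip

We also use a \emph{density fact}: if $X$ is a smooth variety over a real closed field $R$, then the $R$-points of a dense Zariski open subset are dense in $X(R)$.

\section{When is a nonclosed cone the linear image of a nice cone?}\label{sec-close}

We prove Theorem \ref{th-close} together with a supplement.

\begin{Proposition}\label{prop-proj}
Let $C$ be a semialgebraic convex cone. Let $\mathcal S$ be a compact semialgebraic set of linear maps of norm at most one that send $C$ into $C$. Suppose that $\mathcal S$ contains the identity, is closed under composition, and that every face of $C$ equals $PC$ for some idempotent $P\in\mathcal S$. Then $C$ has the extension property, and the cone $K$ in Theorem \ref{th-close} can be chosen projectionally exposed.
\end{Proposition}

The plan is to construct a compact convex set $D$ that generates $C$, and is curved everywhere except along the faces of $C$.

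\subsection{The construction}

Write $C$ as the projection of a closed semialgebraic set $\widetilde C$, by replacing each strict inequality $g>0$ in its description with $gw^2=1$. The set
\[
B=\Bigl\{\,\frac{z}{1+\|z\|^2+\|w\|^2}\Bigm| (z,w)\in\widetilde C\,\Bigr\}
\]
is compact and semialgebraic, lies in the unit ball, and satisfies $\RR_+B=C$. We use no other property of $B$.

For $\lambda\in C^*$ let $\Pi_\lambda$ be the orthogonal projection whose kernel is $\lin(C\cap\lambda^\perp)$. If $z\in B$ and $\ip\lambda z=0$, then $\Pi_\lambda z=0$. The \L{}ojasiewicz inequality \cite[Section 2.6]{BCR} therefore gives
\begin{equation}\label{loj}
\|\Pi_\lambda z\|^N\le\kappa_\lambda\ip\lambda z\quad\text{for all } z\in B.
\end{equation}
That inequality is valid over every real closed field. By the uniformity principle, and since $\|\Pi_\lambda z\|\le1$, one integer $N\ge1$ serves for all $\lambda$.

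Let $\Lambda$ be the compact semialgebraic set of pairs $(\lambda,T)$, with $\lambda\in\RR^m$ and $T\in\RR^{m\times m}$, such that
\[
\|\lambda\|\le1,\qquad\|T\|\le1,\qquad\|Tz\|^N\le\ip\lambda z\quad\text{for all } z\in B.
\]
Note that $\lambda\in C^*$ for all these pairs. For $\|z\|\le1$ put
\[
\phi_{\lambda,T}(z)=\ip\lambda z-\frac{\|Tz\|^{2N}}{2-\|z\|^2}.
\]
The subtracted term is $a^2/b$, where $a=\|Tz\|^N$ is convex and nonnegative, and $b=2-\|z\|^2$ is strictly concave and positive. Hence $\phi_{\lambda,T}$ is concave, and
\begin{equation}\label{strict}
\phi_{\lambda,T}(z)>\tfrac12\bigl(\phi_{\lambda,T}(z')+\phi_{\lambda,T}(z'')\bigr)
\quad\text{if } z=\tfrac12(z'+z''),\ z'\ne z'',\ Tz\ne0.
\end{equation}
Define
\[
D=\{\,z\mid \|z\|\le1,\ \phi_{\lambda,T}(z)\ge0\text{ for all }(\lambda,T)\in\Lambda\,\},\qquad
K=\{\,(tz,t)\mid z\in D,\ t\ge0\,\}.
\]
Then $D$ is compact and convex, and $K$ is a closed semialgebraic convex cone.

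\begin{Lemma}
We have $B\subseteq D\subseteq C$. Hence $K$ projects onto $C$.
\end{Lemma}
\begin{proof}
The first inclusion holds because $\|Tz\|\le1\le2-\|z\|^2$ on $B$.

Let $z\in D$. Taking $T=0$ shows that $\ip\mu z\ge0$ for all $\mu\in C^*$. Choose $\lambda\in\ri(C^*\cap z^\perp)$ with $\|\lambda\|\le1$, and let $F=C\cap\lambda^\perp$. Every $\mu\in C^*\cap z^\perp$ vanishes on $F$, since $\lambda-\epsilon\mu\in C^*$ for small $\epsilon>0$. By \eqref{loj} we have $(\lambda,\epsilon\Pi_\lambda)\in\Lambda$ for small $\epsilon>0$. The corresponding constraint forces $\Pi_\lambda z=0$, so $z\in\lin F$.

Suppose $z\notin\ri F$. Then some nonzero functional on $\lin F$ is nonnegative on $F$ and nonpositive at $z$. It extends to $\mu\in C^*$. Then $\ip\mu z=0$, so $\mu$ vanishes on $F$, a contradiction. Thus $z\in\ri F\subseteq C$.
\end{proof}

\subsection{The faces of the new cone}

For a face $F$ of $C$, let $|\lambda|_F$ be the norm of the restriction of $\ip\lambda\cdot$ to $\lin F$. Let $\Phi_F$ be the set of functions
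\[
\phi_{\lambda,T}/|\lambda|_F\qquad\text{with }(\lambda,T)\in\Lambda,\ |\lambda|_F>0,
\]
restricted to the unit ball of $\lin F$.

\begin{Lemma}\label{lem-compact}
The set $\Phi_F$ is compact in the $C^1$ norm, and
\begin{equation}\label{DF}
D\cap F=\{\,z\in\lin F\mid 1-\|z\|^2\ge0,\ \phi(z)\ge0\text{ for all }\phi\in\Phi_F\,\}.
\end{equation}
Some point satisfies all these inequalities strictly.
\end{Lemma}
\begin{proof}
The set $B\cap F$ contains a basis of $\lin F$. Applying the definition of $\Lambda$ to this basis shows that the restriction of $T$ to $\lin F$ has norm $O(|\lambda|_F^{1/N})$. So on the unit ball of $\lin F$ we have
\begin{equation}\label{small}
\|\phi_{\lambda,T}-\ip\lambda\cdot\|_{C^1}\le\kappa_F\,|\lambda|_F^2
\end{equation}
for a constant $\kappa_F$. In particular, constraints with $|\lambda|_F=0$ vanish there. As $D\cap F=D\cap\lin F$, we get \eqref{DF}.

Take a sequence in $\Phi_F$. We may assume that its pairs $(\lambda_j,T_j)$ converge in $\Lambda$. If $|\lambda_j|_F$ has a positive limit, the functions converge in $\Phi_F$. Otherwise, by \eqref{small}, a subsequence converges to a linear functional of norm one that is nonnegative on $F$. By the extension property this functional comes from a pair $(\lambda,0)\in\Lambda$, so it lies in $\Phi_F$.

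Finally, let $z_0\in\ri F$. The numbers $\ip\lambda{z_0}/|\lambda|_F$ are at least some $c>0$. So $\phi(sz_0)\ge cs-O(s^{2N})$ uniformly in $\phi\in\Phi_F$, and $sz_0$ is strictly feasible for small $s>0$.
\end{proof}

\begin{Lemma}\label{lem-faces}
Every face of $D$ is a single point, or equals $D\cap F$ for a face $F$ of $C$.
\end{Lemma}
\begin{proof}
Let $G$ be a face of $D$ of positive dimension and $z\in\ri G$. Let $F$ be the face of $C$ with $z\in\ri F$. The point $z$ is the midpoint of two distinct points of $D$, so $\|z\|<1$.

Suppose $\phi_{\lambda,T}(z)=0$ and $|\lambda|_F>0$. Since $z\in\ri F$, we have $\ip\lambda z>0$, hence $Tz\ne0$. This contradicts \eqref{strict}. So all constraints in \eqref{DF} are strict at $z$, and by compactness $z\in\ri(D\cap F)$. The faces $G$ and $D\cap F$ of $D$ share a relative interior point, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-close}]
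The nonzero faces of $K$ correspond to the faces of $D$. We must therefore show that an affine function $\ell$ that is nonnegative on a face of $D$ agrees there with an affine function that is nonnegative on $D$. For a single point a constant will do.

For the face $D\cap F$, let $z^*$ minimize $\ell$ over it. By Lemma \ref{lem-compact}, system \eqref{DF} is a $C^1$ compact family of concave constraints with a Slater point. The Karush--Kuhn--Tucker conditions for such families \cite{John} give finitely many constraints $\phi_i$ of \eqref{DF}, active at $z^*$, and $\alpha_i\ge0$ with
\begin{equation}\label{kkt}
\ell(z)=\ell(z^*)+\sum_i\alpha_i\ip{\nabla\phi_i(z^*)}{z-z^*}\quad\text{for } z\in\lin F.
\end{equation}
Each $\phi_i$ is the restriction of a smooth concave function on the unit ball of $\RR^m$ that is nonnegative on $D$. We may use the gradients of these functions in \eqref{kkt}. By concavity, every term on the right is then nonnegative on $D$. So the right hand side is the required extension.
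\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-proj}]
The idempotents extend functionals, so $C$ has the extension property. Carry out the construction with $\mathcal SB$ in place of $B$. If $(\lambda,T)\in\Lambda$ and $P\in\mathcal S$, then $(P^T\lambda,TP)\in\Lambda$. Since $\|Pz\|\le\|z\|$, we have
\[
\phi_{\lambda,T}(Pz)\ge\phi_{P^T\lambda,TP}(z)\ge0\quad\text{for } z\in D.
\]
Thus $PD\subseteq D$. If $P$ is idempotent and $PC=F$, then $PD=D\cap F$, and $(z,t)\mapsto(Pz,t)$ projects $K$ onto the corresponding face. The ray through $(z_0,1)$ is the image of $K$ under $(z,t)\mapsto(tz_0,t)$, and the zero map handles the face $\{0\}$. By Lemma \ref{lem-faces} there are no other faces.
\end{proof}

\section{Proofs for polynomial cones}\label{sec-poly}

\subsection{The Good}

\subsubsection{From weighted squares to lifts}

\begin{Proposition}\label{prop-lift}
Let $Y$ be a nonempty compact semialgebraic set, let $x\mapsto M_x$ be a linear map from $\RR^m$ to symmetric $r\times r$ matrix polynomials, and let
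\[
S=\{\,x\mid M_x\succeq0\text{ on }Y\,\}.
\]
Suppose that for some $k$ every $M_x$ with $x\in S$ is a weighted square on $Y$ of degree at most $k$. Then $S$ has a lift to a closed, semialgebraic, projectionally exposed cone.
\end{Proposition}
\begin{proof}
Let $V(y)$ be the block diagonal matrix made of $r$ copies of the column of monomials of degree at most $k$, and let $s$ be its number of rows. Consider the symmetric $s\times s$ matrix functions $Z$ on $Y$ given by polynomials of degree at most $k$, and put
\[
\CC=\{\,Z\mid Z(y)\succeq0\text{ on }Y,\text{ and }\ker Z(y)\text{ does not depend on }y\in Y\,\}.
\]
This is a semialgebraic cone. It is convex, because the kernel of a sum of psd matrices is the intersection of their kernels.

For a subspace $U\subseteq\RR^s$, the elements of $\CC$ with range in $U$ form a face $\CC_U$. Suppose $Z\in\CC$ has range exactly $U$. As $Y$ is compact, for each $Z'\in\CC_U$ we have $Z-\epsilon Z'\in\CC$ for small $\epsilon>0$. So $\CC_U$ is the smallest face that contains $Z$, and all faces are of this form.

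The maps $Z\mapsto Q^TZQ$, where $Q$ is a constant $s\times s$ matrix with $\|Q\|\le1$, preserve $\CC$. Expand $Z$ in a fixed basis of scalar functions, and use the Euclidean norm given by the Frobenius norms of the coefficients. Then these maps have norm at most one. If $Q$ is the orthogonal projection onto $U$, the map is idempotent and sends $\CC$ onto $\CC_U$. By Proposition \ref{prop-proj}, $\CC$ is the projection of a closed, semialgebraic, projectionally exposed cone.

It remains to check that
\[
S=\{\,x\mid M_x=V^TZV\text{ on }Y\text{ for some }Z\in\CC\,\}.
\]
The inclusion $\supseteq$ is clear. For the other, let $M_x=G^THG$, write $G=QV$ with a constant rectangular matrix $Q$, and take $Z=Q^THQ$. Its kernel is $\ker Q$ at every point of $Y$.
\end{proof}

\subsubsection{Weighted squares on surfaces}

\begin{proof}[Proof of Theorem \ref{th-weighted}, part 1]
Being a weighted square with given sizes and degrees of $G$ and $H$ is a first order condition. By the uniformity principle it suffices to prove the following statement, with no bounds.

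\emph{Let $R$ be real closed, let $X$ be a smooth affine $R$-variety of dimension at most two, and let $A=R[X]$. If a symmetric matrix $M$ over $A$ is psd on $X(R)$, then $M=G^THG$ for matrices $G,H$ over $A$, with $H$ positive definite on $X(R)$.}

The ring $A$ is a product of domains, and we can treat the factors separately. So let $A$ be a regular domain with fraction field $E$. We may assume $M\ne0$ and $X(R)\ne\emptyset$.

The matrix $M$ induces a nondegenerate symmetric bilinear form $\beta$ on $W_0=E^r/\ker M$. By Artin's theorem every value $\beta(v,v)$ is a sum of squares in $E$. Let $L_0$ be the image of $A^r$ in $W_0$, so $\beta(L_0,L_0)\subseteq A$. Call a lattice over a local ring \emph{unimodular} if its Gram matrix has entries in that ring and is invertible over it. The localization $(L_0)_\pp$ is unimodular for all height one primes $\pp$ outside a finite set $\Sigma$.

Over a field that is not formally real, the form $x_1^2+\dots+x_l^2$ is hyperbolic when $l$ is a large power of two, since it is an isotropic Pfister form \cite[Chapter X]{Lam}. Fix an $l$ that works for all such fields among the residue fields of the primes in $\Sigma$. Let $W$ and $L$ be the orthogonal sums of $l$ copies of $W_0$ and $L_0$. We still write $\beta$ for the form on $W$.

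\emph{Step 1: for $\pp\in\Sigma$, the lattice $L_\pp$ lies in a unimodular lattice $L'_\pp\subseteq W$.}
Let $\pi$ be a uniformizer of $A_\pp$. The lattice $(L_0)_\pp$ has an orthogonal basis. Dividing the basis vectors by nonnegative powers of $\pi$, we enlarge it so that each of their values is a unit, or $\pi$ times a unit. If the residue field is formally real, nonzero sums of squares have even valuation. Then all the values are units, and we are done.

Otherwise, consider a basis vector with value $\pi a$, where $a$ is a unit. Its $l$ copies span a lattice $J$ with the form $\pi a(x_1^2+\dots+x_l^2)$. Choose a subspace of $J/\pi J$ of dimension $l/2$ that is totally isotropic for the sum of squares, and let $J_1\subseteq J$ be its preimage. The lattice $\pi^{-1}J_1$ contains $J$, and $\beta$ takes values in $A_\pp$ on it. Its Gram determinant has valuation $l-2(l/2)=0$. Making this replacement for each such basis vector gives $L'_\pp$.

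\emph{Step 2: gluing.}
Put $L'_\pp=L_\pp$ for $\pp\notin\Sigma$, and let $L'$ be the intersection of all the $L'_\pp$. It contains $L$. It is a finitely generated reflexive module, whose localizations at the height one primes are the $L'_\pp$ \cite[Chapter VII, \S4]{Bou}. Over a regular ring of dimension at most two, such a module is projective.

As $A$ is the intersection of the $A_\pp$, we have $\beta(L',L')\subseteq A$. The Gram determinant of a local basis of $L'$ lies in no height one prime, so it is a unit. Hence over the local ring of any $y\in X(R)$ we can diagonalize $\beta$ on $L'$ with unit entries. These entries are sums of squares in $E$, so by the density fact they are positive at $y$. Thus $\beta$ is positive definite on the fiber of $L'$ at every $y\in X(R)$.

\emph{Step 3: back to matrices.}
Realize $L'$ as the image of an idempotent matrix $e$ acting on some $A^j$. Let $H$ be the matrix of the form
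\[
(v,w)\mapsto\beta(ev,ew)+(v-ev)^T(w-ew)
\]
on $A^j$. It is positive definite on $X(R)$, and it restricts to $\beta$ on $L'$. Let $G$ be the matrix of the map $A^r\to L_0\to L\subseteq L'\subseteq A^j$, where $L_0$ goes to the first summand of $L$. Then $G^THG=M$.
\end{proof}

To pass from smooth surfaces to semialgebraic sets we use a standard consequence of resolution of singularities.

\begin{Lemma}\label{lem-unif}
A nonempty compact semialgebraic set $Y\subseteq\RR^n$ of dimension at most two is a polynomial image of $X(\RR)$, where $X$ is a smooth affine variety of dimension at most two and $X(\RR)$ is compact.
\end{Lemma}
\begin{proof}
The set $Y$ is a finite union of sets
\[
U=\{\,y\in Z(\RR)\mid g_1(y)>0,\dots,g_s(y)>0\,\},
\]
where $Z$ is a smooth locally closed subvariety of dimension at most two. Since we may take disjoint unions, it suffices to find for each $U$ an image that lies between $U$ and $Y$.

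The variety $Z'=\{(y,t)\mid y\in Z,\ t_i^2=g_i(y)\ne0\text{ for all }i\}$ is smooth, and $Z'(\RR)$ maps onto $U$. By \cite{Hir}, $Z'$ is dense and open in a smooth projective variety $\overline X$, on which this map extends to a morphism to $\mathbb P^n$. By the density fact, $\overline X(\RR)$ maps onto the closure of $U$, which lies in $Y$.

Remove from $\overline X$ the divisor where the sum of squares of the homogeneous coordinates vanishes. Then remove the preimage of the hyperplane at infinity of $\mathbb P^n$. What remains is affine and has the same real points.
\end{proof}

\subsubsection{Weighted squares for quaternary quartics}

We use three published results.
\begin{enumerate}
\item[(a)] A nonnegative ternary quartic form is a sum of squares (Hilbert).
\item[(b)] A nonnegative quaternary quartic form with more than eleven real projective zeros is a sum of squares \cite{CLR}.
\item[(c)] If $R$ is real closed, an element of $R[[x_1,x_2]]$ that is nonnegative on the real spectrum is a sum of squares \cite{Sch01}.
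\end{enumerate}
By Tarski's principle, (a) and (b) hold over every real closed field.

\begin{proof}[Proof of Theorem \ref{th-weighted}, part 2]
Again we work over a real closed field $R$, with no bounds. Let $f$ be a nonnegative quaternary quartic, and let $A$ be the coordinate ring of the unit sphere in $R^4$. If $f$ has no zero on the sphere, take $G=1$ and $H=f$. If it has infinitely many, use (b). So let its zeros on the sphere be $y_1,\dots,y_s$.

\emph{Step 1: $f$ is a sum of squares in the completion of $A$ at each $y_i$.}
In affine coordinates centered at $y_i$ the completion is $R[[x_1,x_2,x_3]]$. There $f$ is a square times a nonnegative polynomial $f_0$ of degree at most four, with $f_0(0)=0$. If the quadratic part of $f_0$ vanishes, then so does its cubic part, and (a) applies.

Otherwise we may assume that $\partial_3^2f_0(0)>0$. Solve $\partial_3f_0=0$ by a power series $x_3=\zeta(x_1,x_2)$ with $\zeta(0)=0$. Then
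\[
f_0=f_0(x_1,x_2,\zeta)+c\,(x_3-\zeta)^2,
\]
where the series $c$ has a positive constant term, and so is a square. The first summand is the image of $f_0$ under a ring homomorphism to $R[[x_1,x_2]]$. So it is nonnegative on the real spectrum, and (c) applies.

\emph{Step 2: a weight that is positive definite at the zeros.}
Apply the real Nullstellensatz to generators of the ideal of $\{y_1,\dots,y_s\}$ in $A$, and add the resulting identities. We get
\[
p^Tp+\sigma=af,
\]
where $a\in A$, $\sigma$ is a sum of squares, and the entries of the vector $p$ are powers of the generators. Let $J$ be the ideal generated by these entries.

Choose $\epsilon>0$ with $1-\epsilon a(y_i)>0$ for all $i$. By Step 1, $(1-\epsilon a)f$ is a sum of squares in each completion. The ring $A/J^3$ is a product of quotients of these completions. Therefore $(1-\epsilon a)f=\sigma'+p^TEp$, where $\sigma'$ is a sum of squares and $E$ is a symmetric matrix with entries in $J$. Hence
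\[
f=\sigma'+\epsilon\sigma+p^T(\epsilon I+E)p.
\]
Since $E(y_i)=0$, this reads $f=g^TH_0g$ for a vector $g$ and a symmetric matrix $H_0$ that is positive definite at each $y_i$.

\emph{Step 3: a weight that is positive definite everywhere.}
For $t\ge0$ put
\[
H_t=H_0+t\bigl((g^Tg)I-gg^T\bigr).
\]
Then $g^TH_tg=f$, and the added matrix is psd. At a point where $f>0$, its kernel for $t>0$ is spanned by $g$, and $g^TH_0g>0$. So at each point of the sphere, $H_t$ is positive definite for all large $t$. Over $\RR$, compactness of the sphere gives one $t$ for all points. For fixed sizes and degrees this implication is a first order statement, so it also holds over $R$.
\end{proof}

\subsection{The Bad}

The negative halves of our theorems follow from one statement.

\begin{Proposition}\label{prop-bad}
Let $(q,k)$ be $(3,6)$ or $(4,4)$, and let $\Omega\subseteq\RR^q$ be open and nonempty. Let $S$ be a convex set of polynomials of degree at most $k$ in $q$ variables. Suppose that $S$ contains all such polynomials that are nonnegative on $\RR^q$, and that all members of $S$ are nonnegative on $\Omega$. Then $S$ has no nice lift.
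\end{Proposition}

\subsubsection{From a nice lift to a finite dimensional space of functions}

\begin{Lemma}\label{lem-section}
Let $S$ have a nice lift, and let $v:\RR^q\to S$ be continuous. Then there is a Borel map $u:\RR^q\to\RR^N$, for some $N$, with the following property. For every face $F$ of $S$ and every linear functional $\ell$ that is nonnegative on $F$, there is $\lambda\in\RR^N$ such that
\[
\ell(v(x))+\ip\lambda{u(x)}\ge0\ \text{ for all }x,\qquad \ip\lambda{u(x)}=0\ \text{ whenever }v(x)\in F.
\]
\end{Lemma}
\begin{proof}
The product of a nice cone and a vector space is nice. So we can write $S=\pi(K\cap L)$, with $K$ nice, $L$ an affine subspace and $\pi$ linear. Let $z(x)$ be the point of least norm in $K\cap L$ with $\pi z(x)=v(x)$. It is the limit, as $j\to\infty$, of the minimizer of $\|z\|^2+j\|\pi z-v(x)\|^2$ over $K\cap L$. These minimizers are continuous in $x$, so $u(x)=(z(x),1)$ is Borel.

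The preimage of $F$ in $K\cap L$ is a face of $K\cap L$. It equals $G\cap L$ for a face $G$ of $K$ with $L\cap\ri G\ne\emptyset$. By conic duality under Slater's condition, there are $\mu\in G^*$ and $c\ge0$ with $\ell(\pi z)=\ip\mu z+c$ on $L$. Since $K$ is nice, some $\mu'\in K^*$ agrees with $\mu$ on $G$. Define $\lambda$ by
\[
\ip\lambda{(z,1)}=\ip{\mu'}z+c-\ell(\pi z).\qedhere
\]
\end{proof}

\subsubsection{Linear relations along curves are smooth}

The map $u$ may be nowhere differentiable. Nevertheless, the linear relations that it satisfies along translates of curves can be expressed by smooth functions.

\begin{Lemma}\label{lem-reg}
Let $\gamma_i:\RR\to\RR^q$ be finitely many polynomial curves, each of which spans $\RR^q$ and has $\gamma_i(0)=0$. Let $u:\RR^q\to\RR^N$ be Borel. Then there is a dense set $\Delta\subseteq\RR^q$ such that $u|_\Delta$ is continuous and the following holds. Suppose that $p\in\Delta$ and
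\[
\ip\lambda{u(p+\gamma_i(t))}=0\quad\text{for all } i \text{ and } t.
\]
Then there is a $C^2$ map $h$ from a neighborhood of $0$ to $\RR^N$ such that $h(\gamma_i(t))=0$ for all $i$ and all small $|t|$, and
\[
\ip\lambda{u(p+z)}=\ip{h(z)}{u(p+z)}\quad\text{for all small } z \text{ with } p+z\in\Delta.
\]
\end{Lemma}
\begin{proof}
Let $\Gamma$ be the countable set of points $\gamma_i(t)$ with $t$ rational. Define the subspaces
\[
E_1(x)=\{\,u(x+g)\mid g\in\Gamma\,\}^\perp,\qquad E_0(x)=\Bigl(\sum_{g\in\Gamma}E_1(x-g)\Bigr)^\perp.
\]
Then $u(x)\in E_0(x)$, and $E_0(x+g)\perp E_1(x)$ for $g\in\Gamma$. With $\sigma_0=-1$ and $\sigma_1=1$ it follows that
\begin{equation}\label{sym}
E_j(x)^\perp=\sum_{g\in\Gamma}E_{1-j}(x+\sigma_jg)\qquad(j=0,1).
\end{equation}
The orthogonal projection $P_j(x)$ onto $E_j(x)$ is a Borel function of $x$.

A Borel function has a continuous restriction to some residual set \cite[Theorem 8.38]{Kec}. Intersecting countably many translates, we find a residual set $\Delta$, invariant under the additive group generated by $\Gamma$, on which $u,P_0,P_1$ have continuous restrictions. We show that $P_j|_\Delta$ extends to a $C^2$ function near every point of $\Delta$.

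\emph{Step 1: a local formula.}
Fix $a\in\Delta$ and $j$. By \eqref{sym} we can choose finitely many indices $i_l$ and rationals $t_l$ so that the matrix
\[
A(x,\tau)=\sum_lP_{1-j}\bigl(x+\sigma_j\gamma_{i_l}(\tau_l)\bigr)
\]
has kernel $E_j(a)$ at $(x,\tau)=(a,t)$. Let $\mathcal N$ be a small ball of symmetric matrices around $A(a,t)$. For $A\in\mathcal N$, let $\Psi(A)$ be the spectral projection for the eigenvalues near zero. The map $\Psi$ is smooth and Lipschitz on $\mathcal N$, and the rank of $\Psi(A)$ is $\dim E_j(a)$. So any orthogonal projection of this rank that is annihilated by $A\in\mathcal N$ equals $\Psi(A)$. By \eqref{sym} and continuity on $\Delta$, we obtain
\begin{equation}\label{local}
P_j(x)=\Psi(A(x,\tau))\quad\text{for } x\in\Delta\text{ near }a\text{ and rational }\tau\text{ near }t.
\end{equation}

\emph{Step 2: continuity.}
For any $x\in\RR^q$, let $\omega_j(x)$ be the limit of the diameter of $P_j(\Delta\cap O)$ as the ball $O$ centered at $x$ shrinks. The function $\omega_j$ is upper semicontinuous, and it vanishes on $\Delta$. From \eqref{local} we get a constant $\kappa$ with
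\begin{equation}\label{osc}
\omega_j(x)\le\kappa\sum_l\omega_{1-j}\bigl(x+\sigma_j\gamma_{i_l}(\tau_l)\bigr)
\end{equation}
for all $x$ near $a$ and rational $\tau$ near $t$. By upper semicontinuity, \eqref{osc} also holds for real $\tau$ near $t$.

The points $a+\sigma_j\gamma_{i_l}(t_l)$ lie in $\Delta$. So we can bound each term on the right in the same way, using fresh parameters and shrinking the neighborhoods. After $q$ rounds we have
\[
\omega_j(x)\le\kappa'\sum_\alpha(\omega_0+\omega_1)\bigl(x+\xi_\alpha(\theta)\bigr)
\]
for all $x$ near $a$ and all $\theta$ in an open box. The sum is finite, and each $\xi_\alpha$ is a signed sum of $q$ of the curves, evaluated at $q$ different coordinates of $\theta$.

The tangent vectors of each curve span $\RR^q$. So we can choose these $q$ coordinates one at a time to make the tangent vectors independent. Thus a maximal minor of the Jacobian of $\xi_\alpha$ is a nonzero polynomial, and $\xi_\alpha$ is an open map on a dense open subset of the box. For fixed $x$, the set of $\theta$ with $x+\xi_\alpha(\theta)\in\Delta$ is therefore residual. One $\theta$ works for all $\alpha$, and it shows that $\omega_j(x)=0$.

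Hence $P_0|_\Delta$ and $P_1|_\Delta$ extend continuously to an open set that contains $\Delta$. From now on $P_0,P_1$ denote these extensions.

\emph{Step 3: smoothness.}
Let $\nu$ be the largest degree of the curves. Suppose that $P_0$ and $P_1$ belong to the Sobolev space $H^s$ near each point of $\Delta$. This is true for $s=0$. We prove it for $s+1/\nu$.

Fix $a$ and $j$ as in Step 1. By continuity, $A(x,\tau)\in\mathcal N$ and $A(x,\tau)P_j(x)=0$ for all $x$ near $a$ and all real $\tau$ near $t$. Average over each $\tau_l$ with a smooth probability density $\rho_l$ supported close to $t_l$. The average $\overline A(x)$ also lies in $\mathcal N$ and annihilates $P_j(x)$. Hence $P_j=\Psi(\overline A)$ near $a$.

If the supports are small enough, then near $a$ the function $\overline A$ is a sum of convolutions of $H^s$ functions with measures carried by the curves $\sigma_j\gamma_{i_l}$. For $\xi\ne0$ the polynomial $\ip\xi{\gamma_i(\cdot)}$ is nonconstant, of degree at most $\nu$. So van der Corput's estimate \cite[Chapter VIII]{Ste} gives
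\[
\Bigl|\int e^{\sqrt{-1}\,\ip\xi{\gamma_{i_l}(\tau)}}\rho_l(\tau)\,d\tau\Bigr|=O\bigl((1+\|\xi\|)^{-1/\nu}\bigr).
\]
Therefore $\overline A$ is in $H^{s+1/\nu}$ near $a$. A smooth function of a bounded map in this space is again locally in this space \cite[Section 3.1]{Tay}. So $P_j$ is in $H^{s+1/\nu}$ near $a$, as claimed. Once $s>q/2+2$, the Sobolev embedding theorem shows that $P_j$ is $C^2$ near each point of $\Delta$.

\emph{Step 4: the map $h$.}
Put $h(z)=P_0(p+z)\lambda$. By assumption $\lambda\in E_1(p)$, so $h(\gamma_i(t))=0$ for small rational $t$, and then for all small $t$ by continuity. The last claim of the lemma follows from $P_0(x)u(x)=u(x)$ for $x\in\Delta$.
\end{proof}

\subsubsection{Two forms that no nice lift can accommodate}

\begin{proof}[Proof of Proposition \ref{prop-bad}]
For $(q,k)=(3,6)$ let
\[
g=x^2y^2(x-y)^2+3xy\,s^4+s^6,\qquad w_1=(1,0,0),\quad w_2=(0,1,0).
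\]
This form in $(x,y,s)$ is nonnegative. Indeed, if $xy=-a<0$, then $(x-y)^2\ge4a$, and so
\[
g\ge4a^3-3as^4+s^6=(2a-s^2)^2(a+s^2).
\]
For $(q,k)=(4,4)$ let
\begin{gather*}
g=(x^2-z^2)^2+(y^2-z^2)^2+2(x+z)(y+z)s^2+s^4,\\
w_1=(1,-1,1,0),\quad w_2=(-1,1,1,0),\quad w_3=(1,1,-1,0).
\end{gather*}
This form in $(x,y,z,s)$ is also nonnegative. Suppose $(x+z)(y+z)=-a<0$. By symmetry we may assume $z\ge0$ and $x+z<0$. With $m=\max(|x|,|y|)$ we have $a=(|x|-z)(y+z)\le m^2-z^2$. So $g\ge(a-s^2)^2$.

In both cases let $w_0=w_1+\dots+w_{q-1}$, and let $\eta$ be the last unit vector. The vectors $w_1,\dots,w_{q-1},\eta$ form a basis, and substitution gives
\begin{equation}\label{lines}
g(tw_i+\epsilon\eta)=c_it^2\epsilon^{k-2}+\epsilon^k,\qquad c_0>0,\quad c_1=\dots=c_{q-1}=0.
\end{equation}
Let $\phi(\zeta)$ be the coefficient of $\epsilon^{k-2}$ in $g(\zeta+\epsilon\eta)$. It is a quadratic form with $\phi(w_i)=c_i$.

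Lemma \ref{lem-reg} does not apply to straight lines. We therefore move $g$ by a commutative group of affine maps in whose coordinates the lines $\RR w_i$ are curved. Identify $\RR^q$ with the maximal ideal $\mm$ of the algebra $\RR[T]/(T^{q+1})$, by
\[
w_1=T,\qquad w_i=T+T^i\quad(2\le i\le q-1),\qquad\eta=T^q.
\]
Then $\mm\eta=0$, and $z\mapsto\exp(z)-1$ is a polynomial diffeomorphism of $\mm$. For $0\le i\le q-1$ the coefficient of $T$ in $w_i$ is nonzero, so $w_i,w_i^2,\dots,w_i^q$ is a basis of $\mm$. Hence each polynomial curve
\[
\gamma_i(t)=\log(1+tw_i)
\]
spans $\mm$.

For $x\in\mm$ let $v(x)$ be the polynomial
\[
y\mapsto g\bigl(\exp(x)(1+y)-1\bigr).
\]
It is $g$ composed with an affine map, so $v(x)\in S$. Suppose that $S$ has a nice lift. Take $u$ from Lemma \ref{lem-section} and $\Delta$ from Lemma \ref{lem-reg}. Since $\Delta$ is dense, there is $p\in\Delta$ with $y_p:=\exp(-p)-1\in\Omega$. For all $z\in\mm$ we have
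\begin{equation}\label{shift}
v(p+z)(y_p+\epsilon\eta)=g\bigl(\exp(z)-1+\epsilon\eta\bigr).
\end{equation}

All members of $S$ are nonnegative near $y_p$. So
\[
F=\{\,f\in S\mid f(y_p+\epsilon\eta)=O(\epsilon^{k-2})\text{ as }\epsilon\to0\,\}
\]
is a face of $S$. The coefficient $\ell(f)$ of $\epsilon^{k-2}$ in $f(y_p+\epsilon\eta)$ is nonnegative on $F$. By \eqref{lines} and \eqref{shift}, $v(p+\gamma_i(t))\in F$ for all $i$ and $t$, and $\ell(v(p+z))=\phi(\exp(z)-1)$.

Now apply Lemma \ref{lem-section} to $F$ and $\ell$, and Lemma \ref{lem-reg} to the resulting $\lambda$. We express $h$ in the coordinate $\zeta=\exp(z)-1$. Then $h$ is $C^2$, it vanishes near $0$ on the lines $\RR w_0,\dots,\RR w_{q-1}$, and
\[
\phi(\zeta)+\ip{h(\zeta)}{u(p+z)}\ge0\quad\text{for all small } z\text{ with }p+z\in\Delta.
\]
As $u|_\Delta$ is continuous, for each $\delta>0$ the inequality
\begin{equation}\label{frozen}
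\phi(\zeta)+\ip{h(\zeta)}{u(p)}+\delta\|h(\zeta)\|\ge0
\end{equation}
holds on a dense subset of some neighborhood of $0$. By continuity it holds on that entire neighborhood.

Let $W$ be the span of $w_1,\dots,w_{q-1}$. The derivative of $h$ at $0$ vanishes on $W$. So for $w\in W$ we have $h(tw)=t^2h_2(w)+o(t^2)$, where $h_2$ is a vector of quadratic forms that vanish at $w_0,\dots,w_{q-1}$. Substitute $\zeta=tw$ in \eqref{frozen} and divide by $t^2$. Letting $t\to0$, and then $\delta\to0$, we see that the quadratic form
\[
Q=\phi+\ip{h_2}{u(p)}
\]
is psd on $W$. It vanishes at the basis vectors $w_1,\dots,w_{q-1}$, so it vanishes on $W$. But $Q(w_0)=c_0>0$, a contradiction.
\end{proof}

\subsection{Assembling the classification}

\begin{proof}[Proof of Theorem \ref{th-dim}]
Suppose $\dim Y\le2$. Let $Y^+$ be the closure of $\{(1,y)/\|(1,y)\|\mid y\in Y\}$. It is compact and semialgebraic, of dimension at most two. A matrix polynomial of degree at most $k$ is psd on $Y$ if and only if its homogenization of degree $k$ is psd on $Y^+$. Pull this homogenization back to the variety $X$ that Lemma \ref{lem-unif} provides for $Y^+$. Theorem \ref{th-weighted} and Proposition \ref{prop-lift}, applied on $X(\RR)$, now give the lift.

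Suppose $\dim Y\ge3$. The projection of $Y$ to some three coordinates contains a nonempty open set $\Omega$. Consider the polynomials $f$ of degree at most six in these coordinates with $fI_r\in\PP_{r,k}(Y)$. They form a linear preimage of $\PP_{r,k}(Y)$, and by Proposition \ref{prop-bad} this preimage has no nice lift. So neither has $\PP_{r,k}(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-forms}]
Dehomogenization identifies $P_{n,2d}$ with $\PP_{1,2d}(\RR^{n-1})$. Statement 2 clearly implies statement 1.

Statement 3 implies statement 2. For $n\le3$ we use Theorem \ref{th-dim}. For $2d=2$ the cone is the semidefinite cone, which is itself projectionally exposed. For $(4,4)$ we use Theorem \ref{th-weighted} and Proposition \ref{prop-lift} on the unit sphere.

If statement 3 fails, then either $n\ge4$ and $2d\ge6$, or $n\ge5$ and $2d\ge4$. Accordingly, $\PP_{1,6}(\RR^3)$ or $\PP_{1,4}(\RR^4)$ is a linear section of $P_{n,2d}$. By Proposition \ref{prop-bad}, statement 1 fails.
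\end{proof}

\section{Discussion and conclusion}\label{sec-disc}

We have determined which cones of nonnegative forms can be brought, by adding variables, into the setting where an excluded direction explains all bad behavior. We close with four comments.

\begin{itemize}
\item The list in Theorem \ref{th-forms} has a local meaning. It consists exactly of the cases in which every nonnegative form is a sum of squares of power series at each real projective point. For $n\le3$ this follows from fact (c), and for $(4,4)$ from Step 1 of the proof for quartics. In the excluded cases, take a nonnegative ternary sextic or quaternary quartic that is not a sum of squares, and view it as an affine polynomial at the origin. So for the cones $P_{n,2d}$, semidefinite lifts correspond to global sums of squares, and nice lifts to local ones.

\item The nonclosedness of the cone $\CC$ in Proposition \ref{prop-lift} is essential to our argument. Its closure consists of all psd matrix polynomials of the given size and degree on $Y$, which is the kind of cone we started with. Requiring a constant kernel leaves only faces indexed by subspaces, as in the semidefinite cone.

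\item The results are structural. We give no explicit bound on the dimension of the lifts in Theorems \ref{th-forms} and \ref{th-dim}, and no efficiently computable barrier for the lifting cones. Also, the excluded direction theorem applies to the lifted system, whose objective functions may involve the auxiliary variables.

\item Theorem \ref{th-close} reduces the existence of a semialgebraic nice lift to that of a lift with the extension property. It does not give a test stated in terms of the original set alone. Our results suggest a first question in this direction: if a convex semialgebraic set is a countable increasing union of sets with semidefinite lifts, must it have a nice lift?
\end{itemize}

\end{document}
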